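# Fourier Approximation up to the Schwartz–Zippel Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares Fourier approximation under a distribution $D$ on $\{-1,+1\}^n$ is governed by the smallest eigenvalue of the Fourier coefficient matrix of $D$. We ask what the list of probability masses of $D$, without their positions, guarantees about this eigenvalue. For degree $d$ the answer is, up to a factor $2^{O(d)}$, the total mass of the $2^{n-d}$ lightest points. We derive it from a dimension-free form of the Schwartz–Zippel lemma: every $f$ of degree at most $d$ satisfies $\Pr[|f|\ge C^{-d}\|f\|_2]\ge 2^{-d}$, where $C$ is an absolute constant. The probability is exactly optimal, and the exponential factor is necessary. The inequality holds with values in any normed space. It also holds, with probability $p^d$ and the same $C$, on any product space whose factors have atoms of probability at least $p$.

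## 1 Introduction

The Low Degree Learning Algorithm of Linial, Mansour and Nisan [1] approximates a function by estimating its low degree Fourier coefficients. It relies on the orthonormality of the characters $\chi_S(x)=\prod_{i\in S}x_i$, which is lost when the examples come from a non-uniform distribution $D$. Yamaguchi [2] treated this case by the Generalized Fourier Approximation Algorithm (GFAA). For a family $\mathcal S$ of $K$ subsets of $[n]$, it estimates and inverts the matrix

$$Q=\Big(\mathop{\mathrm E}_{x\sim D}[\chi_S(x)\chi_T(x)]\Big)_{S,T\in\mathcal S}.$$

The algorithm is efficient when the smallest eigenvalue $\lambda_{\min}$ of $Q$ is at least inverse polynomial. Call $x$ *light* if $D(x)<\mu2^{-n}$, and let $\beta$ be the fraction of light points. Lemma 3.7 of [2] gives $\lambda_{\min}\ge\mu(1-K\beta)$, which is useful for $\beta<1/K$.

In this paper we determine how many light points can be allowed. Let $\mathcal S$ consist of all sets of size at most $d$. If $\beta=2^{-d}$, then $D$ may vanish on a subcube of codimension $d$, and $Q$ is singular. If $\beta<2^{-d}$, then $Q$ is invertible by the Schwartz–Zippel lemma, which says that a nonzero function of degree at most $d$ is nonzero with probability at least $2^{-d}$. That lemma says nothing about the size of the values. We prove that

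$$\Pr\big[\,|f|\ge C^{-d}\|f\|_2\,\big]\ge2^{-d}\tag{1}$$

under the uniform distribution, for an absolute constant $C$. It follows that

$$\lambda_{\min}\ge\mu\,(1-2^d\beta)\,2^{-O(d)}\qquad(\beta<2^{-d}).$$

Since $K\ge2^d$, the factor $2^{O(d)}$ is polynomial in $K$ for every $n$ and $d$. So GFAA remains efficient until $\beta$ is within an inverse polynomial of the value at which $Q$ can be singular.

Earlier estimates lose either in the probability or in the threshold of (1).

Hypercontractivity gives probability of order $e^{-2d}$ [3, Chapter 9], and the moment comparison of Eskenazis and Ivanisvili [4] improves this to order $7.25^{-d}$. The uncertainty principle of Polyanskiy and Samorodnitsky [5], recently sharpened by Weinberger [6], determines how small a set can carry most of $\|f\|_2^2$. For large $n$ its density is $e^{-2d+O(d^{1/3})}$. Thus (1) applies far into the range where almost all the energy of $f$ can lie on light points.

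Polynomial Littlewood–Offord inequalities [7, 8] measure the threshold by individual top degree coefficients, which can be arbitrarily small relative to $\|f\|_2$. The invariance principle [9] and the Carbery–Wright inequality [10] handle real polynomials with very small influences; see [11] for an application to change of distribution. Combined with induction on an influential variable, they reach probability $2^{-d}$, but with threshold $d^{-O(d^2)}\|f\|_2$. This is in general not inverse polynomial in $K$, and the argument does not cover general normed spaces.

Our proof borrows two ideas. Amireddy, Behera, Srinivasan and Sudan [12] transfer the Schwartz–Zippel lemma to another domain through randomly embedded cubes. Kindler and Safra [13] obtain a contradiction with near-discreteness from a set of coordinates of intermediate influence. The main new steps are a reduction to $O(d)$ coordinates that controls negative moments of the norm, and a rigidity lemma that removes the error of this reduction. A theorem of Keller, Lifshitz and Marcus [14] makes the constant independent of the product measure.

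We note that classification by polynomial regression needs no eigenvalue condition [15]. The eigenvalue matters when, as in [2], one wants the approximating polynomial itself.

Section 2 fixes notation and states the two hypercontractive inequalities we use. Section 3 proves the general form of (1), applies it to $Q$, and shows that it is tight. Section 4 concludes.

## 2 Preliminaries

Throughout, $X$ is a real normed space with norm $|\cdot|$. For an $X$-valued function on a probability space, $\|f\|_s:=(\mathrm E|f|^s)^{1/s}$.

**Definition 2.1.** Let $0<p\le1/2$. A *$p$-space* is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of finite probability spaces, in each of which every point has probability at least $p$. We write $\Omega_S:=\prod_{i\in S}\Omega_i$. For $z\in\Omega_S$, the *restriction* $f_{S\to z}$ is the function of the remaining coordinates obtained by setting $x_S=z$.

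**Definition 2.2.** A function $f:\Omega\to X$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates.

The uniform cube is a $1/2$-space, and there this is the usual Fourier degree. If $f$ has degree at most $d$, where $d\ge1$, then

$$f_{S\to z}-f_{S\to z'}\ \text{ has degree at most } d-1,\tag{2}$$

because the summands that involve no coordinate of $S$ cancel.

Let $E_i$ average over coordinate $i$, let $L_i:=\mathrm{Id}-E_i$, and let $E_S$ and $L_S$ be the products over $i\in S$. The Efron–Stein components of $f$ are $f^{=S}:=L_SE_{[n]\setminus S}f$. The component $f^{=S}$ depends only on $x_S$, and $\mathrm E[f\mid x_J]=\sum_{S\subseteq J}f^{=S}$. For Euclidean $X$ the components are orthogonal. The noise operator is

$$T_\rho f:=\prod_i\big(\rho\,\mathrm{Id}+(1-\rho)E_i\big)f=\sum_S\rho^{|S|}f^{=S}.$$

**Fact 2.3** ([3, Chapter 10, General Hypercontractivity Theorem]). Let $h$ be a real function on a $p$-space, $q>2$, and $0\le\rho\le\sqrt{p/q}$. Then $\|T_\rho h\|_q\le\|h\|_2$ and $\|T_\rho h\|_2\le\|h\|_{q/(q-1)}$.

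**Fact 2.4** ([14, Theorem 1.4], with $q=4$ and $r=2$). Let $h$ be a real function on a finite product space with $\|h_{S\to z}\|_2\le2^{|S|}\|h\|_2$ for all $S$ and $z$. Then $\|T_\rho h\|_4\le\|h\|_2$ for $0\le\rho\le1/200$.

Fact 2.4 is stated in [14] for identical factors. The general case follows by replacing every factor by a copy of $\Omega$ and letting $h$ read the $i$-th entry of the $i$-th copy.

The following standard interpolation argument transfers these facts to $X$-valued functions.

**Lemma 2.5.** Let $f:\Omega\to X$ have degree at most $d$, where $d\ge1$, and let $0<r\le1$. If $\|T_\rho|f|\|_4\le\|f\|_2$ for all $\rho\in[0,r]$, then $\|f\|_4\le(2e/r)^d\|f\|_2$.

*Proof.* Since $|T_\rho f|\le T_\rho|f|$, we have $\|T_\rho f\|_4\le\|f\|_2$ on $[0,r]$. The map $\rho\mapsto T_\rho f$ is a polynomial of degree at most $d$ with value $f$ at $1$. Lagrange interpolation at the points $jr/d$ gives

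$$\|f\|_4\le\sum_{j=0}^d\frac{(d/r)^d}{j!\,(d-j)!}\,\|f\|_2\le(2e/r)^d\|f\|_2.\qquad\square$$

## 3 A Robust Schwartz–Zippel Inequality

**Theorem 3.1.** There is an absolute constant $C$ such that, for every $p$-space $\Omega$, every normed space $X$, and every $f:\Omega\to X$ of degree at most $d$,

$$\Pr\big[\,|f|\ge C^{-d}\|f\|_2\,\big]\ge p^d.$$

We first outline the proof. On $m$ coordinates, a simple induction gives the threshold $3^{-m}$ (Section 3.1). We then write $\Omega$ as a mixture of images of spaces with $O(d)$ coordinates, on nearly all of which $f$ keeps norm at least $2^{-O(d)}\|f\|_2$ (Section 3.2). These two steps give a probability slightly below $p^d$. If the true probability were below $p^d$, then $f$ would be nearly extremal on almost every one of the small spaces. Nearly extremal functions are rigid, and this forces $f$ to have a large derivative, to which induction on $d$ applies (Section 3.3).

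We fix the absolute constants

$$p_0:=\tfrac12(400e)^{-4},\qquad\Gamma:=4e/\sqrt{p_0}.$$

By Fact 2.3 and Lemma 2.5, a function of degree at most $d$ on a $p$-space with $p\ge p_0$ satisfies

$$\|f\|_4\le\Gamma^d\|f\|_2.\tag{3}$$

All constants in $O(\cdot)$ are absolute.

### 3.1 Functions of few coordinates

**Lemma 3.2.** Let $N:X\to[0,\infty)$ satisfy $N(-v)=N(v)$ and $N(u+v)\le N(u)+N(v)$. Let $g$ have degree at most $d$ on a $p$-space with at most $m$ coordinates, and let $\theta>0$. If $\Pr[N(g)>\theta]<p^d$, then $N(g)\le3^m\theta$ everywhere.

*Proof.* We use induction on the number of coordinates. If there are none, or if $d=0$, then $g$ is constant and the claim is clear. Otherwise let $g_s$ be the restriction of $g$ with last coordinate $s$. By averaging, some $t$ has $\Pr[N(g_t)>\theta]<p^d$, so $N(g_t)\le3^{m-1}\theta$ everywhere.

Let $s\ne t$. If $N(g_s(y)-g_t(y))>2\theta$, then $N(g)>\theta$ at $(y,s)$ or at $(y,t)$. Hence

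$$p\cdot\Pr[N(g_s-g_t)>2\theta]\le\Pr[N(g)>\theta]<p^d.$$

By (2) and induction, $N(g_s-g_t)\le2\cdot3^{m-1}\theta$ everywhere. Adding the two bounds gives $N(g_s)\le3^m\theta$. $\square$

The function $N$ need not be homogeneous. We use this freedom in the next lemma, which says that two nearly extremal functions with the same top degree part are either far apart or almost identical.

**Lemma 3.3.** Let $m\ge d\ge1$ and $\theta>0$. Let $Y=Y_0\times Y_1\times Y_2$ be a $p$-space with at most $m$ coordinates, grouped into three blocks. Let $g_1(y_0,y_1)$ and $g_2(y_0,y_2)$ be $X$-valued of degree at most $d$, and put $g_3:=g_1-g_2$. Assume that

- (a) for all fixed $y_1,y_2$, the function $g_3$ has degree at most $d-1$ in $y_0$;
- (b) $\Pr[|g_j|>\theta]<p^d+p^m/2$ for $j=1,2$;
- (c) $\|g_3\|_2>8\cdot81^m\theta$.

Then $\|g_1\|_2<10\|g_3\|_2$.

*Proof.* Suppose not. Then

$$\|g_j\|_2\ge9\|g_3\|_2>72\cdot81^m\theta\qquad(j=1,2).\tag{4}$$

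Every point of $Y$, and every point of $Y_0$, has probability at least $p^m$.

First we show that $g_1$ takes values close to the multiples of one vector. Let $z$ maximize $|g_1|$, and put $a:=g_1(z)$, so that $|a|\ge\|g_1\|_2$. Define $N(v):=\min_{k\in\mathbf Z}|v-ka|$. The set $\{N(g_1)>\theta\}$ is contained in $\{|g_1|>\theta\}$ and omits the point $z$ of that set. By (b), its probability is less than $p^d$. Lemma 3.2 gives $N(g_1)\le3^m\theta$ everywhere.

Next we show that $g_1$ hardly depends on $y_1$. Put

$$\Delta(y_0,y_1,y_1'):=g_1(y_0,y_1)-g_1(y_0,y_1').$$

This has degree at most $d$ on a $p$-space with at most $2m$ coordinates. It equals $g_3(y_0,y_1,y_2)-g_3(y_0,y_1',y_2)$ for every $y_2$, so $\|\Delta\|_2\le2\|g_3\|_2\le\frac29\|g_1\|_2$. By (b), we have $\|g_1\|_2^2\le\frac32p^d|a|^2+\theta^2$, and with (4) this gives $\|g_1\|_2^2\le2p^d|a|^2$.

Moreover $N(\Delta)\le2\cdot3^m\theta\le|a|/2$. So wherever $|\Delta|>2\cdot3^m\theta$, the multiple of $a$ nearest to $\Delta$ is nonzero, and $|\Delta|\ge|a|/2$. Therefore

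$$\Pr[|\Delta|>2\cdot3^m\theta]\le\frac{4\|\Delta\|_2^2}{|a|^2}\le\frac{32}{81}p^d<p^d.$$

Lemma 3.2 gives $|\Delta|\le\kappa:=2\cdot27^m\theta$ everywhere. The same argument applies to $g_2$.

Finally, fix any $y_1^*,y_2^*$, and put $u_j:=g_j(\cdot,y_j^*)$ and $V_j:=\{y_0:|u_j(y_0)|>2\kappa\}$ for $j=1,2$. Since $|g_j-u_j|\le\kappa$ and $\kappa\ge\theta$, condition (b) gives $\Pr[V_j]<p^d+p^m/2$.

If $V_1$ and $V_2$ were disjoint, then $\min(|g_1|,|g_2|)\le3\kappa$ everywhere. This would give $\|g_1\|_2\le\|g_3\|_2+3\kappa$, contradicting (4). So they share a point, and

$$\Pr[|u_1-u_2|>4\kappa]\le\Pr[V_1\cup V_2]<2p^d\le p^{d-1}.$$

By (a) and Lemma 3.2, $|u_1-u_2|\le4\cdot3^m\kappa=8\cdot81^m\theta$ everywhere. As $y_1^*$ and $y_2^*$ were arbitrary, this contradicts (c). $\square$

### 3.2 Reduction to $O(d)$ coordinates

Consider a $p$-space $\Omega$ whose coordinates are grouped into three blocks. A *contraction* chooses a set $J$ of coordinates within one block and two points $a,b\in\Omega_J$. It replaces the coordinates in $J$ by one fair bit, placed in the same block, which selects $x_J=a$ or $x_J=b$.

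A sequence of contractions produces a $p$-space $Y$ with three blocks and a map $\phi:Y\to\Omega$. Each coordinate of $\phi(y)$ depends on a single coordinate of $y$, from the same block. So composition with $\phi$ increases neither the degree nor the degree in one block when the other blocks are fixed.

**Lemma 3.4.** There is an absolute integer $A\ge1$ with the following property. Let $p\ge p_0$ and $d\ge1$, and let $f_1,f_2,f_3$ be nonzero $X$-valued functions of degree at most $d$ on a $p$-space $\Omega$ with three blocks. Then there is a random sequence of contractions such that

- (i) $Y$ always has at most $Ad$ coordinates;
- (ii) for random $\phi$ and then random $y\in Y$, the point $\phi(y)$ has the distribution of $\Omega$;
- (iii) $\mathrm E_\phi\|f_j\circ\phi\|_2^{-2}\le A^d\|f_j\|_2^{-2}$ for $j=1,2,3$.

We choose $a$ and $b$ so that their first order effects on the three norms nearly cancel. The first claim provides such a pair.

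**Claim 1.** Let $Z=Z_1+\dots+Z_k$, where the $Z_i$ are independent, finitely valued, mean zero vectors in Euclidean $\mathbf R^3$ with $|Z_i|\le M$. There is a coupling $(Z,Z')$ of two copies of $Z$ with $\mathrm E|Z+Z'|^2=O(k^{8/9}M^2)$.

*Proof.* We take $M=1$ and use Lindeberg's replacement method. Let $\psi:\mathbf R^3\to\mathbf R$ be $1$-Lipschitz, and let $\psi_s(v):=\mathrm E\,\psi(v+sG)$ for a standard Gaussian vector $G$. Then $|\psi-\psi_s|\le\sqrt3s$. The third derivatives of $\psi_s$ are $O(s^{-2})$, as one sees by putting two derivatives on the Gaussian density.

The vectors $Z_i$ and $-Z_i$ have the same first and second moments. Replacing $Z_i$ by $-Z_i$ one at a time and using Taylor's formula, we get

$$|\mathrm E\,\psi(Z)-\mathrm E\,\psi(-Z)|=O(s+k/s^2).$$

Take $s=k^{1/3}$. Kantorovich–Rubinstein duality gives a coupling in which $V:=|Z+Z'|$ has $\mathrm EV=O(k^{1/3})$. Also $\mathrm EV^4\le16\,\mathrm E|Z|^4=O(k^2)$. By Hölder's inequality, $\mathrm EV^2\le(\mathrm EV)^{2/3}(\mathrm EV^4)^{1/3}=O(k^{8/9})$. $\square$

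**Claim 2.** In the setting of Lemma 3.4, let $\Omega$ have $n$ coordinates, and put $R:=n/d$ and $k:=\lfloor R^{1/4}\rfloor$. If $R$ exceeds an absolute constant $R_0$, there is a random contraction $\phi$ of $k$ coordinates that satisfies (ii), keeps the three functions nonzero, and has

$$\mathrm E\|f_j\circ\phi\|_2^{-2}\le\big(1+O(k^{8/9}/R)\big)\|f_j\|_2^{-2}\qquad(j=1,2,3).$$

*Proof.* We take $R_0$ large enough for all the estimates below, and in particular so that $2\le k\le n/6$. Let $h_j:=|f_j|^2/\|f_j\|_2^2$, and regard $h:=(h_1,h_2,h_3)$ as a function into Euclidean $\mathbf R^3$. We have $\|h_j\|_1=1$, and $\|h_j\|_2\le\Gamma^{2d}$ by (3). For $q=4d$, Hölder's inequality gives $\|h_j\|_{q/(q-1)}\le\|h_j\|_2^{2/q}\le\Gamma$. By Fact 2.3,

$$\sum_S\Big(\frac{p_0}{4d}\Big)^{|S|}\|h^{=S}\|_2^2\le3\Gamma^2.\tag{5}$$

Since $h^{=S}$ depends only on $x_S$, we also have $\|h^{=S}\|_\infty\le p_0^{-|S|/2}\|h^{=S}\|_2$.

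By (5), $\sum_i\|h^{=\{i\}}\|_2^2=O(d)$. The largest block has at least $n/3$ coordinates. By Markov's inequality, it contains a set $W$ of at least $n/6$ coordinates with $\|h^{=\{i\}}\|_\infty=O(R^{-1/2})$.

Let $J$ be a uniformly random $k$-subset of $W$, so that $\Pr[S\subseteq J]\le(6k/n)^{|S|}$. The set $J$ has at most $k^\ell$ subsets of size $\ell$. By Cauchy–Schwarz and (5),

$$\mathrm E_J\sum_{S\subseteq J,\ |S|=\ell}\|h^{=S}\|_\infty\le\Big(\frac k{p_0}\cdot\frac{6k}n\Big)^{\ell/2}\Big(\sum_{|S|=\ell}\|h^{=S}\|_2^2\Big)^{1/2}\le\sqrt3\,\Gamma\Big(\frac{24k^2}{p_0^2R}\Big)^{\ell/2}.$$

The sum of these bounds over $\ell\ge2$ is $O(k^2/R)=O(R^{-1/2})$. So we can fix $J$ such that, uniformly in $x_J$,

$$H(x_J):=\mathrm E[h\mid x_J]=(1,1,1)+Z(x_J)+O(R^{-1/2}),\qquad Z:=\sum_{i\in J}h^{=\{i\}}.$$

Apply Claim 1 to $Z$ with $M=O(R^{-1/2})$. Draw $a,b\in\Omega_J$ conditionally on the two coupled values of $Z$. Each of $a$ and $b$ then has the distribution of $\Omega_J$, so the resulting contraction satisfies (ii).

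Put $\xi:=\frac12(H(a)+H(b))-(1,1,1)$. Then $\|f_j\circ\phi\|_2^2=(1+\xi_j)\|f_j\|_2^2$, and

$$\mathrm E\,\xi=0,\qquad|\xi|=O(kR^{-1/2})\le\tfrac12,\qquad\mathrm E|\xi|^2=O(k^{8/9}/R).$$

The claim follows from $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$. $\square$

*Proof of Lemma 3.4.* Apply Claim 2 repeatedly, to the current space and functions, until at most $R_0d$ coordinates remain. Property (ii) is preserved at each step. The successive numbers of coordinates are deterministic, since a step takes $n$ to $n-k+1$. This step multiplies the expectation in (iii) by at most

$$\exp\big(O(k^{8/9}/R)\big)\le\exp\big(O((k-1)(d/n)^{37/36})\big)\le\exp\Big(O\Big(\sum_{t=n-k+2}^{n}(d/t)^{37/36}\Big)\Big).$$

The ranges of $t$ for different steps are disjoint and lie above $d$. Since $\sum_{t>d}(d/t)^{37/36}\le36d$, the total factor is $e^{O(d)}$. $\square$

### 3.3 Proof of Theorem 3.1

We use induction on $d$, simultaneously for all $p$-spaces. The constant $C\ge400$ is fixed at the end. The cases $d=0$ and $f=0$ are trivial, so let $d\ge1$ and $\|f\|_2=1$.

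**Claim 3.** The theorem holds for $f$ if $\|(L_Tf)_{T\to z}\|_2\ge200^{-|T|}$ for some $T\ne\emptyset$ and $z\in\Omega_T$.

*Proof.* Let $u:=(L_Tf)_{T\to z}$ and $t:=|T|$. The operator $L_T$ annihilates every summand of $f$ that misses a coordinate of $T$. So $t\le d$, and $u$ has degree at most $d-t$. By induction, $|u(y)|\ge200^{-t}C^{-(d-t)}$ with probability at least $p^{d-t}$.

Also $|u(y)|\le2^t\max_{z'\in\Omega_T}|f(z',y)|$. Hence for each such $y$ some $z'$ has $|f(z',y)|\ge400^{-t}C^{-(d-t)}\ge C^{-d}$. This $z'$ has probability at least $p^t$. $\square$

From now on we may assume that

$$\|(L_Tf)_{T\to z}\|_2\le200^{-|T|}\quad\text{for all }T\text{ and }z.\tag{6}$$

**Claim 4.** Under (6), the theorem holds for $f$ if $p<p_0$.

*Proof.* We have $\mathrm{Id}=\sum_{T\subseteq S}E_{S\setminus T}L_T$, and averaging does not increase the $2$-norm. So

$$\|f_{S\to z}\|_2\le\sum_{T\subseteq S}\|(L_Tf)_{T\to z_T}\|_2\le2^{|S|}.$$

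Fact 2.4 applies to $|f|$, and Lemma 2.5 gives $\|f\|_4\le(400e)^d$. By the Paley–Zygmund inequality,

$$\Pr[|f|\ge1/2]\ge\tfrac9{16}(400e)^{-4d}\ge p_0^d\ge p^d.\qquad\square$$

**Claim 5.** Under (6), the theorem holds for $f$ if $p\ge p_0$.

*Proof.* For $B\subseteq[n]$, let $x^B$ be obtained from $x$ by resampling the coordinates in $B$, and put $\sigma(B):=\|f(x)-f(x^B)\|_2$. By the triangle inequality and (6), for $i\notin B$,

$$\sigma(B\cup\{i\})\le\sigma(B)+\sigma(\{i\}),\qquad\sigma(\{i\})\le2\|L_if\|_2\le1/100.$$

If $\sigma([n])<1/100$, then $\|f-\mathrm Ef\|_2<1/100$ and $|\mathrm Ef|>0.99$. In that case $\Pr[|f|\ge1/2]\ge1/2\ge p^d$, and we are done. Otherwise, adding coordinates one at a time, we find $B$ with $1/100\le\sigma(B)\le1/50$.

On the three-block space $\Omega_{[n]\setminus B}\times\Omega_B\times\Omega_B$, with points $(x_0,x_1,x_2)$, define

$$f_1:=f(x_0,x_1),\qquad f_2:=f(x_0,x_2),\qquad f_3:=f_1-f_2.$$

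Their norms are $1$, $1$ and $\sigma(B)$. Take $\phi$ from Lemma 3.4, and put $g_j:=f_j\circ\phi$, $m:=Ad$ and $\theta:=C^{-d}$. By (2), condition (a) of Lemma 3.3 holds for every $\phi$. By (iii) and Markov's inequality,

$$\Pr_\phi[\|g_j\|_2\le t]\le10^4A^dt^2\qquad(t>0,\ j=1,2,3).\tag{7}$$

Suppose that $\Pr[|f|\ge\theta]<p^d$. For $j=1,2$, let $P_j:=\Pr_y[|g_j(y)|>\theta]$, which is a function of $\phi$. By (ii), $\mathrm E_\phi P_j<p^d$. By Lemma 3.2, $P_j<p^d$ implies $\|g_j\|_2\le3^m\theta$. Hence

$$\mathrm E(P_j-p^d)_+\le\mathrm E(p^d-P_j)_+\le\Pr[P_j<p^d]\le10^4A^d9^m\theta^2.\tag{8}$$

Let $\mathcal E$ be the event that (b) or (c) of Lemma 3.3 fails. We bound the failure of (b) by Markov's inequality and (8), and that of (c) by (7). This gives

$$\Pr[\mathcal E]\le10^4A^d\big(4(9/p_0)^m+64\cdot81^{2m}\big)\theta^2\le(A'/C)^{2d},$$

where $A'$ is an absolute constant that does not depend on $C$.

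Outside $\mathcal E$, Lemma 3.3 gives $\|g_1\|_2^2\le100\|g_3\|_2^2$. By (ii), $\mathrm E\|g_3\|_2^2=\sigma(B)^2$. By (ii) and (3), $\mathrm E\|g_1\|_2^4\le\|f\|_4^4\le\Gamma^{4d}$. Using Cauchy–Schwarz on $\mathcal E$, we obtain

$$1=\mathrm E\|g_1\|_2^2\le100\,\sigma(B)^2+\Gamma^{2d}\Pr[\mathcal E]^{1/2}\le\frac1{25}+\Big(\frac{\Gamma^2A'}{C}\Big)^d.$$

This is false for $C:=\max(400,\,2\Gamma^2A')$. $\square$

Claims 3, 4 and 5 complete the induction and prove Theorem 3.1.

### 3.4 Relating to the smallest eigenvalue

We return to $\{-1,+1\}^n$. Probabilities and norms refer to the uniform distribution unless $D$ is indicated. Let $w_d(D)$ be the sum of the $2^{n-d}$ smallest masses of $D$. A *rearrangement* of $D$ is a distribution obtained by permuting its masses among the points.

**Theorem 3.5.** Let $d$ be the largest size of a member of $\mathcal S$. For every distribution $D$,

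$$\lambda_{\min}\ge C^{-2d}\,w_d(D).$$

If $\mathcal S$ is closed under taking subsets, then some rearrangement of $D$ has $\lambda_{\min}\le2^dw_d(D)$.

*Proof.* By Parseval's identity, $\lambda_{\min}$ is the minimum of $\mathrm E_D[g^2]$ over $g\in\mathrm{span}\{\chi_S\}_{S\in\mathcal S}$ with $\|g\|_2=1$. By Theorem 3.1, each such $g$ has $g^2\ge C^{-2d}$ on at least $2^{n-d}$ points. These points have total mass at least $w_d(D)$.

For the converse, take $T\in\mathcal S$ with $|T|=d$. Place the $2^{n-d}$ smallest masses on the subcube $V:=\{x:x_i=1\text{ for all }i\in T\}$. The function $g:=2^{-d/2}\sum_{S\subseteq T}\chi_S=2^{d/2}\mathbf 1_V$ has norm $1$, and its mean square under the rearranged distribution is $2^dw_d(D)$. $\square$

A family closed under subsets has $K\ge2^d$. For every such family, the best lower bound on $\lambda_{\min}$ that depends only on the list of masses is therefore $w_d(D)$, up to a factor polynomial in $K$.

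For the application we use Theorem 3.3 of [2]. It states that if $\lambda_{\min}\ge\lambda$, then from $O(K^6\epsilon^{-1}\lambda^{-4}\ln(K/\delta))$ examples of a $\pm1$-valued target, GFAA finds with probability at least $1-\delta$ a function in $\mathrm{span}\{\chi_S\}_{S\in\mathcal S}$ whose mean squared error under $D$ is within $\epsilon$ of the minimum. Its time is polynomial in $n$, $K$ and the number of examples.

**Corollary 3.6.** Let $\mathcal S$ be closed under subsets, with largest member of size $d$. Let $\mu>0$ and $0<\gamma\le1$, and suppose that at most $(1-\gamma)2^{n-d}$ points have $D(x)<\mu2^{-n}$. Then

$$\lambda_{\min}\ge\gamma\mu\,(2C^2)^{-d}\ge\gamma\mu K^{-O(1)},$$

and GFAA works in time polynomial in $n$, $K$, $1/\gamma$, $1/\mu$, $1/\epsilon$ and $\ln(1/\delta)$.

*Proof.* Any $2^{n-d}$ points include at least $\gamma2^{n-d}$ that are not light. So $w_d(D)\ge\gamma\mu2^{-d}$, and Theorem 3.5 applies. $\square$

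The probability in Theorem 3.1 cannot be increased, as shown by the indicator that $d$ given coordinates each take a given value of probability $p$. The next example shows that the exponential factors in Theorem 3.1 and Corollary 3.6 cannot be replaced by $2^{-o(d)}$. Note that $e^{-0.7}<1/2$.

**Proposition 3.7.** For $d\ge1$ and $n\ge d^2$, there are a nonzero real $f$ of degree $d$ on $\{-1,+1\}^n$ and a set $V$ of density at most $2e^{-0.7d}$ such that $f^2\le8\,(0.96)^d\|f\|_2^2$ outside $V$.

*Proof.* Put $Z:=n^{-1/2}\sum_ix_i$, $t:=\sqrt{1.4d}$ and $V:=\{|Z|>t\}$. Hoeffding's inequality bounds the density of $V$. Let $f$ be the monic Chebyshev polynomial of degree $d$ for the interval $[-t,t]$, evaluated at $Z$. Outside $V$ we have $f^2\le4(t/2)^{2d}=4(0.35d)^d$.

Each Fourier coefficient of $f$ on a set of size $d$ equals $d!\,n^{-d/2}$. Hence

$$\|f\|_2^2\ge\binom nd(d!)^2n^{-d}\ge d!/2\ge(d/e)^d/2.$$

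Finally, $0.35e<0.96$. $\square$

In particular, let $D$ be uniform outside $V$, and let $\mathcal S$ consist of all sets of size at most $d$. With $\mu=1$, only an $o(2^{-d})$ fraction of the points are light, and yet $\lambda_{\min}\le8(0.96)^d$.

Theorem 3.1 also determines how the constant in the Khintchine–Kahane inequality for polynomials grows as the exponent tends to zero.

**Corollary 3.8.** If $f:\{-1,+1\}^n\to X$ has degree at most $d$, then $\|f\|_2\le C^d\,2^{d/s}\|f\|_s$ for every $s>0$.

*Proof.* By Theorem 3.1, $\mathrm E|f|^s\ge2^{-d}C^{-ds}\|f\|_2^s$. $\square$

For real $f$ and $s\le2$, hypercontractivity gives the constant $e^{-d}(e^2)^{d/s}$. Corollary 3.8 lowers the base $e^2$ to $2$. This base is optimal, since the indicator of a subcube of codimension $d$ has $\|f\|_2/\|f\|_s=2^{d/s-d/2}$.

## 4 Conclusions

A function of degree $d$ is not only nonzero, but at least $C^{-d}$ times its norm, on a set of exactly the measure given by the Schwartz–Zippel lemma. As a result, the mass of the lightest $2^{-d}$ fraction of the points determines, up to a factor $2^{O(d)}$, the worst smallest eigenvalue compatible with a given list of masses.

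We made no attempt to optimize $C$. Our value is very large, while Proposition 3.7 shows only that $C>1.02$, and the optimal exponential rate remains open. We also do not know what replaces $w_d(D)$ for families $\mathcal S$ that are not closed under subsets, where the lower bound of Theorem 3.5 holds but need not be tight.
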